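# Distributed Fault Detection with Near-Optimal Delay at Every False Alarm Level in Networks of Weak Links

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensor can discover its own failure by comparing its measurements with those of its neighbors, but the neighbors fail too. Known guarantees for this problem give the leading term of the delay in a fixed network as the false alarm probability α tends to zero. This paper determines the optimal mean delay to within any additive ε, simultaneously for all α ≤ 1/2, on graphs of any size, degree and shape. We assume independent geometric failure times and conditionally independent scores with known densities. We also assume that each sensor has bounded total information, that every single link is sufficiently weak, and that the failure rate is small relative to the information in each sensor's self loop. The optimum is that of one sensor observing a Gaussian side channel, whose strength is the unique fixed point of an explicit map. A distributed procedure comes within ε of the best centralized rule, using a number of message bits per sensor that depends on neither α nor the graph.

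## 1. Introduction

A group of sensors monitors a common environment. Each pair of neighbors computes a score that measures the agreement of their readings. The distribution of the score changes as soon as either sensor fails. Every sensor must detect its own failure quickly while keeping its probability of false alarm below α.

This model is due to Rajagopal, Nguyen, Ergen and Varaiya [16]. Their main result, Theorems 4.2–4.4 of that paper, concerns two sensors that exchange one bit. It bounds the false alarm probability by 3α plus a confusion probability, and it gives the delay to first order as α → 0. Larger networks are discussed under the simplification that simultaneous failures are unlikely.

Consider instead a dense deployment in which a sensor has Δ neighbors and each link carries information of order 1/Δ. A fixed fraction of the working neighbors fails in every period. No single link settles anything, yet together the links can remove almost all of the delay at a given α (Section 5). First-order analysis misses this effect, because the leading term of the optimal delay does not depend on the links [2].

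Our contribution is a solution of the problem for such networks. Suppose that the total information at each sensor is bounded, that individual links are weak enough, and that the failure rate satisfies the explicit condition (7). Theorem 4.4 then gives:

- the optimal centralized mean delay up to an additive ε, uniformly in α ≤ 1/2 and in the graph;
- a distributed procedure within ε of that optimum;
- a false alarm probability of at most α, with no confusion term and no restriction on simultaneous failures.

Section 2 reviews earlier work and Section 3 states the model. Section 4 presents the procedure and its guarantees. Section 5 evaluates the delay that the links save. All proofs are in the Appendix.

## 2. Related Work

For one change point, Shiryaev [18] found the optimal rule, and Tartakovsky and Veeravalli [19] developed its asymptotic theory. The two-sensor analysis of [16] is continued in [17].

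The closest result is that of Amini and Nguyen [2]. For a fixed graph and bounded log-likelihood ratios, they prove that thresholding the centralized posterior is first-order optimal, and they compute this posterior by message passing on trees. They show that links give no first-order gain in detecting a single sensor's failure, although their simulations show a clear gain at moderate α. Theorem 4.4 quantifies that gain for weak links. Second-order results exist for other models, such as one change seen by many sensors [6] and testing in independent streams [12].

A single time slice of our model is a rank-one matrix estimation problem. For such problems, reduction to a scalar Gaussian channel through a fixed point equation is well known [4], [10]. So are its extensions to general noise [11] and to inhomogeneous noise [8], [15]. Belief propagation with changing labels is studied in [7]. These works concern estimation error. A stopping rule depends on how the posterior evolves in time, and here on events of arbitrarily small probability α, so their results do not determine the delay.

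We borrow four techniques. The first is to bound performance between an uninformed iteration and an oracle iteration, as in [14]. The second is to remove posterior correlations by revealing a few variables [3], [13]. The third is color coding [1], used for inference in [9]. The fourth is to deduce uniqueness of a fixed point from monotonicity and sublinear scaling, as in [20].

## 3. Problem statement

### 3.1. Set-up and underlying assumptions

The fault graph is finite and has a self loop at each sensor. The failure times $\lambda_u$ are independent, with $\mathbb P(\lambda_u>r)=\bar\rho^{\,r}$, where $\bar\rho=1-\rho=e^{-d}$ and $0<\rho<1$. Write $w_r(u)=\mathbb I(\lambda_u>r)$.

At each time $r\ge1$, link $(u,v)$ produces a score that is seen by both endpoints. Given the failure times, all scores are independent. The score has density $f_0(\cdot|u,v)$ if $w_r(u)w_r(v)=1$, and $f_1(\cdot|u,v)$ otherwise. These densities are known and mutually absolutely continuous. Expectations under them are written $\mathbb E_0$ and $\mathbb E_1$.

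### 3.2. Performance metrics

*Definition 1.* A possibly randomized stopping time $\nu\ge0$ for sensor $u$ has false alarm probability and delay

$$\mathrm{PFA}(\nu)=\mathbb P(\nu<\lambda_u),\qquad D(\nu)=\mathbb E[\nu-\lambda_u\mid\nu\ge\lambda_u].$$

The *centralized optimum* $D_u^*(\alpha)$ is the infimum of $D(\nu)$ over all rules that see every score in the network and satisfy $\mathrm{PFA}(\nu)\le\alpha$.

### 3.3. Link scores

Let $y_r(u)$ be the value of $\log(f_0/f_1)$ on the self loop of $u$ at time $r$. Let $\beta_u=\int\sqrt{f_0f_1}$ for that loop. For $v\ne u$, let $\xi_r(u,v)$ be the value of $f_0/f_1-1$ on link $(u,v)$. The *strength* of the link is $s_{uv}=\mathbb E_1\xi_r(u,v)^2$. Put $s_{uv}=0$ for non-neighbors and for $v=u$, and put $s_u=\sum_v s_{uv}$.

*Definition 2.* A *$(K,\delta)$-network* is one in which every sensor and every link between distinct sensors satisfy

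$$s_u\le K,\qquad \mathbb E_0y^2,\ \mathbb E_1y^2\le K,\qquad \mathbb E_1\big[\xi^4+\log^4(1+\xi)\big]\le\delta\,s_{uv}.$$

The last condition implies $s_{uv}\le\delta$. Unit-variance Gaussian scores with a small mean shift $a$ have $s_{uv}=e^{a^2}-1$ and $\delta=O(a^2)$. Thus the dense deployment of Section 1 has bounded $K$ and $\delta=O(1/\Delta)$.

## 4. Multiple Sensor Online Detection

### 4.1. Background

We first describe a problem with one sensor. A *profile* is an array $\gamma(r,t)$, $1\le r\le t$, that is nondecreasing in $t$ and satisfies $0\le\gamma(r,t)\le K\bar\rho^{\,r}$. Let

$$G_r(g)=(w_r-\tfrac12)g+Z_r(g),\qquad g\ge0,$$

where the $Z_r$ are standard Brownian motions, independent of each other and of everything else.

In the *reduced problem*, the sensor has seen by time $t$ its self-loop scores and, for each $r\le t$, the path of $G_r$ up to $\gamma(r,t)$. The dependence on $t$ reflects the fact that old link scores become more useful as more is learned about the neighbors. Denote the optimal delay in this problem by $D_u(\gamma,\alpha)$.

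The state of the reduced problem is the vector $b_t(r)=y_r+G_r(\gamma(r,t))$, $r\le t$. Given $b_t=b$, the posterior of $\lambda\wedge(t+1)$ is

$$\mu_j(b)\propto\pi_j\exp\sum_{r<j}b(r),\qquad \pi_j=\rho\bar\rho^{\,j-1}\ \ (j\le t),\quad \pi_{t+1}=\bar\rho^{\,t}.\tag{1}$$

Write $\psi_r(b)=\sum_{j>r}\mu_j(b)$. Then $x(b)=\psi_t(b)$ is the probability that the sensor still works.

For a penalty $A>0$, let $J(\nu)=\mathbb E\nu+A\,\mathrm{PFA}(\nu)$, and let $J^*(\gamma)$ be its infimum in the reduced problem. The optimal remaining cost at time $t$ satisfies the Bellman equation [18]

$$U_t(b)=\min\big\{Ax(b),\ 1+\mathbb E[U_{t+1}(b_{t+1})\mid b_t=b]\big\},\qquad U_0=J^*(\gamma).\tag{2}$$

When $\gamma=0$ we have $U_t(b)=U(x(b))$ for a single function $U$ on $[0,1]$. Stopping as soon as $U(x)=Ax$ is then optimal. This is Shiryaev's rule.

### 4.2. Detection without information exchange

A sensor that ignores its neighbors can achieve $D_u(0,\alpha)$. The loss is bounded, even when links are strong.

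**Proposition 4.1.** *For all $K,\delta,\rho$ there is a constant $C$ such that, in every $(K,\delta)$-network and for all $\alpha\in(0,1/2]$,*

$$D_u(0,\alpha)-C\le D_u^*(\alpha)\le D_u(0,\alpha).$$

This refines the first-order statement in [2]. In particular, a first-order gain from the shared link, as in Theorem 4.4 of [16], is incompatible with a false alarm probability of $O(\alpha)$. It must be paid for through the confusion term. The value of the links lies in the additive term, which we now determine.

### 4.3. Detection with information exchange

For $g\in[0,\infty)^t$ and $r\le t$, define

$$\Phi_v(g)_r=\mathbb E\,\psi_r(b)^2,\qquad\text{where } b(r')=y_{r'}(v)+G_{r'}(g_{r'}).\tag{3}$$

The following map acts on families of profiles, one profile for each sensor:

$$(T\gamma)_u(r,t)=\sum_v s_{uv}\,\Phi_v\big(\gamma_v(\cdot,t)\big)_r.\tag{4}$$

Let $\gamma^{-,k}$ and $\gamma^{+,k}$ be its $k$th iterates, started from

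$$\gamma_u^{-,0}(r,t)=0,\qquad \gamma_u^{+,0}(r,t)=s_u\bar\rho^{\,r}.\tag{5}$$

Table I gives the procedure. Each sensor weights a link by an estimate of whether the neighbor was working. Random colors prevent a sensor's own evidence from returning to it along a cycle. The parameters are the number of rounds $k$, a horizon $N$, the number of colors $B>k$, and a tolerance $M>1$.

---

**TABLE I. The rule $\nu_u^A$.** The functions $U_t$ are those of the profile $\gamma_u^{-,k}$.

(a) *Coloring.* Each sensor $v$ draws a color $c(v)$ uniformly from $\{1,\dots,B\}$ and announces it.

(b) *Messages.* At each time $t\le N$, run rounds $j=0,\dots,k$. For every set $I$ of $k-j+1$ colors that contains $c(v)$, sensor $v$ computes

$$b^{j,I}_{t,v}(r)=y_r(v)+\sum_{v':\,c(v')\notin I}\log\Big(1+\xi_r(v,v')\,m^{j-1,\,I\cup\{c(v')\}}_{t,v'}(r)\Big),\quad r\le t.\tag{6}$$

The sum runs over neighbors and is omitted when $j=0$. If $j<k$, the sensor broadcasts $m^{j,I}_{t,v}(r)$, which is $\psi_r(b^{j,I}_{t,v})$ rounded to a multiple of $1/B$. Sensor $u$ sets $\hat b_t=b^{k,\{c(u)\}}_{t,u}$. A sensor continues this step until time $N$ even if it has raised its alarm.

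(c) *Early alarm.* If $A\le M$, sensor $u$ stops at time $t=0,\dots,N-1$ with probability $\big(1-M[Ax(\hat b_t)-U_t(\hat b_t)]\big)^+$. If $A>M$, it does not stop before $N$.

(d) *Late alarm.* At time $N$ it draws $\Theta$ uniformly from $[0,1]$ and sets $\tilde x=e^{-\Theta/M}\max\{x(\hat b_N),1/M\}$. It then runs Shiryaev's rule on its self loop, starting from $\tilde x$.

---

Over its lifetime a sensor broadcasts at most $(1+kN^2B^k)\lceil\log_2(B+1)\rceil$ bits. This count excludes the exchange of samples needed to form the scores. To meet a level α, the sensor draws $A$ at time zero from a finitely supported distribution, computed off line from the model. We call the result a *calibrated rule*.

### 4.4. Performance Analysis

The first theorem holds for every failure rate.

**Theorem 4.2.** *Fix $K$, $\rho$, $k\ge1$ and $\varepsilon>0$. There are $\delta_0>0$ and $N,B,M$, depending only on these, with the following property. In every $(K,\delta_0)$-network, for every $u$ and $\alpha\in(0,1/2]$,*

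$$D_u^*(\alpha)\ge D_u(\gamma_u^{+,k},\alpha)-\varepsilon,$$

*and a calibrated rule $\bar\nu_u$ satisfies $\mathrm{PFA}(\bar\nu_u)\le\alpha$ and $D(\bar\nu_u)\le D_u(\gamma_u^{-,k},\alpha)+\varepsilon$.*

The two iterations meet under a condition that involves neither the graph nor the link strengths.

**Theorem 4.3.** *Suppose that*

$$\rho\le(1-\beta_v)^2\quad\text{for every sensor }v.\tag{7}$$

*Then $T$ has a unique fixed point $\gamma^*$, and for $k\ge1$*

$$\gamma^{-,k}\le\gamma^*\le\gamma^{+,k}\le2^{(2/e)^{k-1}}\gamma^{-,k}.$$

*With $h=\max_v\sqrt\rho/(1-\beta_v)\le1$, we also have $(1-h/2)s_u\bar\rho^{\,r}\le\gamma_u^*(r,t)\le s_u\bar\rho^{\,r}$.*

For example, if the self loops are unit-variance Gaussian with mean shift one, then (7) holds for all $\rho\le0.013$. We can now state the main result.

**Theorem 4.4.** *Fix $K$, $\rho$ and $\varepsilon>0$. There are $\delta_0>0$ and $k,N,B,M$, depending only on these, with the following property. In every $(K,\delta_0)$-network satisfying (7), for every sensor $u$ and every $\alpha\in(0,1/2]$,*

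$$\big|D_u^*(\alpha)-D_u(\gamma_u^*,\alpha)\big|\le\varepsilon,$$

*and a calibrated rule $\bar\nu_u$ satisfies*

$$\mathrm{PFA}(\bar\nu_u)\le\alpha,\qquad D(\bar\nu_u)\le D_u^*(\alpha)+\varepsilon.$$

Since $\delta_0$ does not depend on α, the error stays below ε even as the delay itself grows without bound.

## 5. The delay saved by the links

At a fixed α, the links can save nearly the whole delay. Choose $n$ with $\bar\rho^{\,n}\le\alpha/2$. In the reduced problem, stop at the first $r$ with $G_r(\gamma_u^*(r,r))<0$, or at time $n$ if that comes first. Under (7), $\gamma_u^*(r,r)\ge s_u\bar\rho^{\,r}/2$. As $s_u\to\infty$, this rule therefore equals $\lambda_u\wedge n$ with probability tending to one. Hence $D_u(\gamma_u^*,\alpha)\to0$, while $D_u(0,\alpha)$ is unchanged.

At small α the saving has a closed form. Let $q=D(f_1\|f_0)$ for the self loop of $u$.

**Theorem 5.1.** *Suppose that $y_r(u)-d$ is non-arithmetic under $f_1$. For any profile $\gamma$, put $G=(G_r(\gamma(r,\infty)))_{r\ge1}$ and $y=(y_r)_{r\ge1}$. Then*

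$$\lim_{\alpha\to0}\big[D_u(0,\alpha)-D_u(\gamma,\alpha)\big]=\frac{\frac12\sum_{r\ge1}(1-\bar\rho^{\,r})\,\gamma(r,\infty)-I(\lambda;G\mid y)}{q+d},$$

*where $I$ denotes conditional mutual information.*

Take $\gamma=\gamma_u^*$. Under the hypotheses of Theorem 4.4, this is within ε of the saving in the actual network as $\alpha\to0$. The first term of the numerator is the evidence that the links supply after the failure. The second subtracts the information that they carry about the time of the failure.

## 6. Discussion and Conclusions

With weak links and condition (7), the optimal delay of the whole network is that of a single-sensor problem, and bounded local communication attains it to within ε.

The result has limits. It concerns the mean delay, whereas [16] treats all moments to first order. For strong links, including the two-sensor example of [16], we prove only Proposition 4.1. When (7) fails, we have not shown that the bounds of Theorem 4.2 meet. Finally, the proof gives no explicit value of $\delta_0$, and the number of messages, though bounded, is large.

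## Appendix

Constants $C$ depend only on $K$ and $\rho$, and constants $C_k$ also on $k$. In Proposition 4.1 they may depend on $\delta$. Once $k$ and $N$ are fixed, $O(\cdot)$ may depend on them. The symbol $o(1)$ refers to an arbitrary sequence of networks, sensors and penalties with $\delta\to0$, so all such estimates are uniform.

An *increment of size $g$* in coordinate $r$ is a variable $(w_r-\frac12)g+\sqrt g\,Z$, with $Z$ a fresh standard normal. It is its own log-likelihood ratio for $w_r$, and its mean absolute value is at most $g/2+\sqrt g$. By (1),

$$|\log\mu_j(b)-\log\mu_j(b')|\le\|b-b'\|_1.\tag{8}$$

So $\log x$ and $\psi_r$ are 1-Lipschitz. We write $\lambda^N=\lambda\,\mathbb I(\lambda>N)$.

### A. The fixed point

**Lemma A.1.**

(a) *$\partial\Phi_v(g)_r/\partial g_{r'}=\mathbb E\,\mathrm{Cov}(w_r,w_{r'}\mid b)^2$. Hence $\Phi_v$ is nondecreasing and $(1/\rho)$-Lipschitz in the supremum norm.*

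(b) *For $r\le N$ and any σ-field $\mathcal G$, $\ \mathbb E\big[\mathbb E(w_r|\mathcal G,\lambda^N)^2\big]\le\mathbb E\big[\mathbb E(w_r|\mathcal G)^2\big]+\bar\rho^{\,N}$.*

(c) *For $r\le N$, $\ \gamma_u^{-,k}(r,\infty)\le\gamma_u^{-,k}(r,N)+C_k\bar\rho^{\,N}$.*

*Proof.* (a) As $g_{r'}$ grows, $\psi_r(b)$ is a martingale driven by the innovations of $G_{r'}$. Its diffusion coefficient is $\partial\psi_r/\partial b(r')=\mathrm{Cov}(w_r,w_{r'}|b)$. Itô's isometry gives the formula. The derivative is at most $\bar\rho^{\,r'}$, and these bounds sum to at most $1/\rho$.

(b) Put $p=\mathbb P(\lambda>r|\mathcal G)$ and $z=\mathbb P(\lambda>N|\mathcal G)\le p$. Given $\mathcal G$, the second moment on the left equals $z+(p-z)^2/(1-z)$, which is at most $z+p^2$.

(c) Given $\lambda^N$, coordinates beyond $N$ carry no information. So (b) gives $\Phi_v(g)_r\le\Phi_v(g_1,\dots,g_N)_r+\bar\rho^{\,N}$. Now use (a) and induction on $k$. ∎

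The quantity $\Phi_v(\gamma_v(\cdot,t))_r$ is the second moment of a martingale in $t$, and it is at most $\bar\rho^{\,r}$. Thus $T$ preserves profiles. It is also monotone and continuous. The iterates $\gamma^{-,k}$ therefore increase to the least fixed point, and $\gamma^{+,k}$ decrease to the greatest.

**Proof of Theorem 4.3.** Fix $v$, $g\in[0,\infty)^t$ and $r\le t$. Write $\beta=\beta_v$ and $\sigma=\sqrt{\bar\rho}$. Let $\ell,\ell'$ be independent draws from $\mu(b)$.

For $j<l$, put $g[j,l)=\sum_{j\le r'<l}g_{r'}$. The Bhattacharyya coefficient between hypotheses $j$ and $l$ is $\beta^{l-j}e^{-g[j,l)/8}$. Since $aa'/(a+a')\le\frac12\sqrt{aa'}$,

$$\mathbb P(\ell=j,\ell'=l)\le\tfrac12\sqrt{\pi_j\pi_l}\,\beta^{l-j}e^{-g[j,l)/8}.\tag{9}$$

Let $H=\sum_{j\le r<l\le t+1}\sqrt{\pi_j\pi_l}\,\beta^{l-j}$. Condition (7) gives $\sigma-\beta\ge\beta(1-\beta)$ and $\sqrt\rho\le1-\sigma\beta$. Hence

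$$\sum_{j\le r}\sqrt{\pi_j}\,\beta^{r+1-j}\le\frac{\sqrt\rho\,\sigma^r\beta}{\sigma-\beta}\le h\sigma^r,$$

$$\sum_{l>r}\sqrt{\pi_l}\,\beta^{l-r-1}=\sigma^r\Big[\sqrt\rho\sum_{i=0}^{t-r-1}(\sigma\beta)^i+(\sigma\beta)^{t-r}\Big]\le\sigma^r.$$

Multiplying these gives $H\le h\bar\rho^{\,r}$. By (9),

$$\Phi_v(g)_r=\bar\rho^{\,r}-\mathbb P(\ell\le r<\ell')\ge(1-h/2)\bar\rho^{\,r}.\tag{10}$$

Next, $\mathrm{Cov}(w_r,w_{r'}|b)=\mathbb P(\ell\le r\wedge r',\ \ell'>r\vee r'\mid b)$, and this lies in $[0,1/4]$. Using Lemma A.1(a), (9) and $ze^{-z/8}\le8/e$, we get

$$\sum_{r'}g_{r'}\frac{\partial\Phi_v(g)_r}{\partial g_{r'}}\le\frac14\sum_{j\le r<l}g[j,l)\,\mathbb P(\ell=j,\ell'=l)\le\frac He\le\frac2e\,\Phi_v(g)_r.$$

Integrating along rays gives $T(c\gamma)\le c^{2/e}T\gamma$ for $c\ge1$. By (10), $\gamma^{+,1}\le2\gamma^{-,1}$. Induction gives the stated ratio, and uniqueness follows. The bounds on $\gamma^*$ follow from (4) and (10). ∎

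### B. The stopping problems

The prior is memoryless, so $\mathbb E(\lambda-\nu)^+=\mathrm{PFA}(\nu)/\rho$. Therefore

$$D(\nu)=\frac{\mathbb E\nu}{1-\mathrm{PFA}(\nu)}-\frac1\rho.\tag{11}$$

Mixing a rule with $\nu=0$ does not change (11). So the optimal delay is $\tau(\alpha)/(1-\alpha)-1/\rho$, where $\tau(\alpha)=\inf\{\mathbb E\nu:\mathrm{PFA}(\nu)\le\alpha\}$.

Consider any class of rules that is closed under finite mixtures and contains a rule with finite mean and $\mathrm{PFA}<\alpha$. Lagrange duality gives, within that class,

$$\tau(\alpha)=\sup_{A>0}\big[\inf_\nu J(\nu)-A\alpha\big].\tag{12}$$

Consequently, if two optimal costs satisfy an inequality up to $\varepsilon$ for all $A$, the optimal delays satisfy it up to $2\varepsilon$ for all $\alpha\le1/2$.

Lower bounds will come from optional stopping. Let $Y_t$ be uniformly bounded and adapted to a filtration $\mathcal H_t$. Suppose that $Y_t\le A\,\mathbb P(\lambda>t|\mathcal H_t)$ and $Y_t\le1+\mathbb E[Y_{t+1}|\mathcal H_t]+\epsilon_t$, with $\epsilon_t\ge0$. Then every $\mathcal H_t$-stopping time satisfies

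$$J(\nu)\ge\mathbb EY_0-\sum_t\mathbb E\epsilon_t.\tag{13}$$

The constants in the next lemma do not depend on $A$. This is the source of the uniformity in α.

**Lemma B.1.**

(a) *$U$ is concave and nondecreasing. Its supergradients on $(0,1)$ satisfy $0\le xU'(x)\le1/\rho$.*

(b) *$0\le U(x(b))-U_t(b)\le C\big(\sum_{r\le t}\sqrt{\gamma(r,\infty)-\gamma(r,t)}+\bar\rho^{\,t/2}\big)$.*

(c) *$|U_t(b)-U_t(b')|\le C\|b-b'\|_1$.*

(d) *If $\gamma'(r,t)\le\gamma(r,t)+\eta\bar\rho^{\,r}$ with $0\le\eta\le K$, then $J^*(\gamma')\ge J^*(\gamma)-C\sqrt\eta$.*

*Proof.* (a) As an infimum of affine functions, $U$ is concave. One step takes $x$ to

$$x'=\frac{\bar\rho xe^y}{1-\bar\rho x+\bar\rho xe^y},$$

where the score has density $f_0$ with probability $\bar\rho x$ and $f_1$ otherwise. The variable $y$ is stochastically larger under $f_0$, so $x'$ is stochastically increasing in $x$. Value iteration started from $Ax$ thus preserves monotonicity. It converges to $U$, because truncating a rule at time $n$ costs at most $A\bar\rho^{\,n}$. Finally, Jensen's inequality gives $U(x)\le1+U(\bar\rho x)\le1+U(x)-\rho xU'(x)$.

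(b) The sensor may ignore the side channel, which gives the first inequality. For the second, reveal $G_r$ up to $\gamma(r,\infty)$, at time $t$ if $r\le t$ and at time $r$ otherwise. Apply (13) from time $t$ to $U(x(\cdot))$, evaluated at the resulting states. By (a) and (8), each revealed increment of size $g\le K$ costs at most $C\sqrt g$.

(c) Regard $U_t$ as a function $F$ of $\mu=\mu(b)$. It is concave, and by (b) it is within a constant of $U(\mu_{t+1})$. Let $0<\eta=\|b-b'\|_1\le1/4$, and put $\mu'=\mu(b')$ and $\mu''=\mu+(\mu'-\mu)/(4\eta)$. By (8), $\mu''$ is a probability vector with $\mu/2\le\mu''\le3\mu/2$. By (a) and (b), $F(\mu'')\ge F(\mu)-C$. Concavity now gives

$$F(\mu')-F(\mu)\ge4\eta\,[F(\mu'')-F(\mu)]\ge-4C\eta.$$

Exchange $b$ and $b'$, and subdivide longer segments.

(d) Give the sensor the larger array $\gamma+\eta\bar\rho^{\,r}$. Its state evolves as under $\gamma$, except that each new coordinate $r$ receives an extra increment of size $\eta\bar\rho^{\,r}$. Apply (13) to the functions $U_t$ of the profile $\gamma$, and use (c). ∎

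### C. Sums over weak links

**Lemma C.1.** *Let a link of strength $s$ have score density $(1+a\xi)f_1$, with $a\in[0,1]$. Put $\phi_p=\log(1+p\xi)$ for $p\in[0,1]$. For $\delta\le1$,*

$$\mathbb E\phi_p=s(ap-p^2/2)+O(\sqrt\delta s),\quad \mathrm{Cov}(\phi_p,\phi_{p'})=spp'+O(\sqrt\delta s),\quad \mathbb E|\phi_p|^3=O(\sqrt\delta s).$$

*For $\delta>1$ the same holds with constants depending on $\delta$.*

*Proof.* Let $R=|\xi|^3+|\log(1+\xi)|^3$. Consider separately $|\xi|\le1/2$, $\xi>1/2$ and $\xi<-1/2$. In each case, the three quantities $|\phi_p-p\xi+p^2\xi^2/2|$, $|\phi_p\phi_{p'}-pp'\xi^2|$ and $|\phi_p|^3$ are $O(R)$.

By Cauchy–Schwarz, $\mathbb E_1|\xi|^3\le\sqrt\delta s$. Also $|\log(1+\xi)|^3\le8|\xi|^3+2\log^4(1+\xi)$, and $\mathbb E_1[\xi^+R]\le2\delta s$. Hence $\mathbb ER=O(\sqrt\delta s)$. It remains to use $\mathbb E\xi=as$, $\mathbb E\xi^2=s+a\mathbb E_1\xi^3$ and $s\le\delta$. ∎

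We use two consequences for independent links at a sensor $u$. First, for weights $c_v\in[0,1]$,

$$\mathbb E\Big(\sum_v c_v\log(1+\xi_v)\Big)^2\le C\sum_v c_vs_{uv}.\tag{14}$$

Second, take any fixed number of sums $\sum_v\log(1+p_v\xi_v)$. By Lyapunov's theorem, their joint law is within $o(1)$ of the Gaussian law with the leading means and covariances above. Distances between laws are bounded-Lipschitz distances unless stated otherwise.

**Lemma C.2.** *Let $\xi_i$ be independent and centered, with variances $s_i\le\delta$ and $\sum_i s_i=O(1)$. Suppose that they are independent of $(X,\mathcal G)$, where $X_i\in[0,1]$. Put $p_i=\mathbb E(X_i|\mathcal G)$, and let $z_i$ be bounded complex numbers. If*

$$\sum_{i,j}s_is_j\,\mathbb E\,\mathrm{Cov}(X_i,X_j|\mathcal G)^2=o(1),$$

*then $\mathbb E\big[\prod_i(1+z_i\xi_iX_i)\,\big|\,\mathcal G,\xi\big]-\prod_i(1+z_i\xi_ip_i)\to0$ in $L^2$.*

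*Proof.* Let $X'$ be a conditionally independent copy of $X$, and let $a_i=|z_i|^2s_i$. The squared norm equals

$$\mathbb E\Big[\prod_i(1+a_iX_iX_i')-2\prod_i(1+a_iX_ip_i)+\prod_i(1+a_ip_i^2)\Big].$$

Each product is within $O(\delta)$ of the exponential of the corresponding sum. Given $\mathcal G$, all three sums are bounded and have mean $\sum_i a_ip_i^2$. Their conditional variances are at most $2\sum_{i,j}a_ia_j|\mathrm{Cov}(X_i,X_j|\mathcal G)|$. This tends to zero in mean by Cauchy–Schwarz. ∎

The next lemma is a weighted form of the pinning lemma of [3], [13].

**Lemma C.3.** *Let $a_v\ge0$ with $\sum_v a_v=O(1)$, and let $\mathcal G_0,\dots,\mathcal G_N$ be σ-fields. There is a set $R\subset\{v:a_v>0\}$ with $|R|\le\delta^{-1/2}$ such that*

$$\sum_{t,r,r'\le N}\ \sum_{v,v'}a_va_{v'}\,\mathbb E\,\mathrm{Cov}\big(w_r(v),w_{r'}(v')\mid\mathcal G_t,\lambda_R\big)^2=O(\sqrt\delta).$$

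*Proof.* Let $\Psi(R)=\sum_{t,r,v}a_v\mathbb E\big[\mathbb E(w_r(v)|\mathcal G_t,\lambda_R)^2\big]$, which is $O(1)$. Each squared covariance is at most the conditional variance of $\mathbb E(w_r(v)|\mathcal G_t,\lambda_R,\lambda_{v'})$. So the displayed sum is at most $N\sum_{v'}a_{v'}[\Psi(R\cup\{v'\})-\Psi(R)]$. Build $R$ by adding, at each step, the sensor that increases $\Psi$ most. One of the first $\lfloor\delta^{-1/2}\rfloor+1$ increases is $O(\sqrt\delta)$. Stop just before it. ∎

### D. The lower bound

Fix $N$. Let $\mathcal F_t^R$ be generated by all scores up to time $t$, all the variables $\lambda_v^N$, and $\lambda_R$.

**Lemma D.1.** *Suppose that $\delta|R|\to0$, $r\le t\le N$ and $\mathcal G\subset\mathcal F_t^R$. For each fixed $k$,*

$$\Gamma:=\sum_v s_{uv}\,\mathbb E(w_r(v)|\mathcal G)^2\le\gamma_u^{+,k}(r,t)+C_k\bar\rho^{\,N}+o_{\mathbb P}(1).$$

*Proof.* Set $C_0=0$ and $C_k=K(1+C_{k-1}/\rho)$. Put $\theta_v=\bar\rho^{\,r}$ if $k=0$. For $k\ge1$, put

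$$\theta_v=\Phi_v\big(\gamma_v^{+,k-1}(\cdot,t)\big)_r+(1+C_{k-1}/\rho)\bar\rho^{\,N}.$$

We prove the lemma together with the following assertion. For each fixed $n$ and all sets $W$ of $n$ sensors outside $R$,

$$\mathbb E\Big[\mathbb E\Big(\prod_{v\in W}w_r(v)\,\Big|\,\mathcal F_t^R\Big)^2\Big]\le\prod_{v\in W}\theta_v+o(1).\tag{15}$$

For $k=0$, the left side is at most $\mathbb E\prod_{v\in W} w_r(v)$, so (15) holds.

*Assertion (15) at level $k$ implies the lemma at level $k$.* Let $w'$ be a conditionally independent copy of $w$ given $\mathcal G$. Then $\Gamma=\mathbb E[\sum_v s_{uv}w_r(v)w_r'(v)|\mathcal G]$. By Jensen's inequality,

$$\mathbb E\Gamma^n\le\sum_{v_1,\dots,v_n}\prod_i s_{uv_i}\;\mathbb E\Big[\mathbb E\Big(\prod_i w_r(v_i)\,\Big|\,\mathcal F_t^R\Big)^2\Big].$$

Tuples that repeat a sensor or meet $R$ have total weight $O(\delta(1+|R|))$. Thus $\mathbb E\Gamma^n\le(\sum_v s_{uv}\theta_v)^n+o(1)$ for every $n$. Markov's inequality with large $n$ gives $\Gamma\le\sum_v s_{uv}\theta_v+o_{\mathbb P}(1)$, as required.

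*The lemma at level $k-1$ implies (15) at level $k$.* Let $\mathcal G$ now be generated by the scores up to time $t$ on links that avoid $W$, the variables $\lambda_v^N$ for $v\notin W$, and $\lambda_R$. Enlarge $R$, and $\mathcal G$ with it, by Lemma C.3 with $a_v=\sum_{u\in W}s_{uv}$ for $v\notin W$. This can only increase the left side of (15), and it preserves $\delta|R|\to0$. Put $p_{r'}(v)=\mathbb E(w_{r'}(v)|\mathcal G)$.

Condition on $\mathcal G$ and $\lambda_W$, which are independent. Consider the density, relative to $\prod f_1$, of the non-loop scores that meet $W$. Links inside $W$ contribute a factor that tends to one in $L^2$. By Lemma C.2, the remaining factor is within $o(1)$ in $L^1$ of the probability density

$$\prod_{u\in W}\ \prod_{v\notin W}\ \prod_{r'\le t}\big(1+\xi_{r'}(u,v)\,w_{r'}(u)\,p_{r'}(v)\big).$$

For an indicator $X$, we have $\mathbb E[\mathbb E(X|\text{data})^2]=\sup_\varphi\mathbb E[2\varphi X-\varphi^2]$, over functions $\varphi$ of the data with values in $[0,1]$. This is Lipschitz in total variation. We may therefore evaluate (15) under the displayed density.

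Under that density, the sensors of $W$ and their own observations are independent given $\mathcal G$. Without the knowledge of $\lambda_u^N$, sensor $u$ has posterior $\mu(b_u)$, where

$$b_u(r')=y_{r'}(u)+\sum_{v\notin W}\log\big(1+\xi_{r'}(u,v)p_{r'}(v)\big).$$

Lemma C.1 with $a=w_{r'}(u)p_{r'}(v)$ gives $\mathbb E[\psi_r(b_u)^2|\mathcal G]=\Phi_u(\Gamma_u)_r+o(1)$, where $\Gamma_u(r')=\sum_{v\notin W}s_{uv}p_{r'}(v)^2$. Revealing $\lambda_u^N$ adds at most $\bar\rho^{\,N}$, by Lemma A.1(b). By the induction hypothesis and Lemma A.1(a), the total is at most $\theta_u+o_{\mathbb P}(1)$. Multiply over $u\in W$ and take expectations. ∎

**Proof of the lower bound in Theorem 4.2.** Let $\gamma=\gamma_u^{+,k}$, with value functions $U_t$. Put $\eta=C_k\bar\rho^{\,N}$, with $N$ so large that $\eta\le1$, and put $\bar\gamma=\gamma+\eta$.

*Step 1: an enlarged filtration.* Let $\mathcal G_t$ be generated by the scores up to time $t$ on links that avoid $u$, the variables $\lambda_v^N$ for $v\ne u$, and $\lambda_R$. Here $R$ is chosen by Lemma C.3 with $a_v=s_{uv}$. Let $\mathcal H_t$ also contain the scores at $u$ up to time $t$. It suffices to bound $J$ for $\mathcal H_t$-stopping times. Write $\xi_{rv}=\xi_r(u,v)$, and define

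$$p_t(r,v)=\mathbb E(w_r(v)|\mathcal G_t),\qquad \Gamma_t(r)=\sum_v s_{uv}p_t(r,v)^2,$$

$$L_{t,j}=\mathbb E\Big[\prod_{r<j}\prod_v(1+\xi_{rv}w_r(v))\,\Big|\,\mathcal G_t\Big].$$

In the last expectation the $\xi_{rv}$ are held fixed. The exact posterior given $\mathcal H_t$ is $\mu(b_t^*)$, where $b_t^*(r)=y_r+\log(L_{t,r+1}/L_{t,r})$.

For $t\le N$, the vector $b_t^*$ is bounded in $L^2$. Indeed, $\mathbb EL_{t,j}\le e^{KN}$, while Jensen's inequality gives $\log L_{t,j}\ge\sum_{r<j,v}p_t(r,v)\log(1+\xi_{rv})$, to which (14) applies.

For $t\le N$, form $\tilde b_t$ by adding to each coordinate $r$ of $b_t^*$ an increment of size $(\bar\gamma(r,t)-\Gamma_t(r))^+$. Given $\mathcal H_t$ and these increments, the exact posterior is $\mu(\tilde b_t)$.

For $t<N$, form $\tilde b'_{t+1}$ from $\tilde b_t$ by one step of the reduced problem. That is, add increments of size $\gamma(r,t+1)-\gamma(r,t)$ for $r\le t$, and append $y_{t+1}$ plus an increment of size $\bar\gamma(t+1,t+1)$. By (2) and Lemma B.1(c),

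$$\mathbb E[U_t(\tilde b_t)|\mathcal H_t]\le1+\mathbb E[U_{t+1}(\tilde b'_{t+1})|\mathcal H_t]+C\sqrt\eta.\tag{16}$$

*Step 2: the two transitions agree.* We claim that for $t<N$,

$$\mathbb E\Big|\mathbb E\big[U_{t+1}(\tilde b_{t+1})-U_{t+1}(\tilde b'_{t+1})\,\big|\,\mathcal H_t\big]\Big|=o(1).\tag{17}$$

The functions $U_{t+1}-U_{t+1}(0)$ are uniformly Lipschitz, and both arguments are bounded in $L^2$. By the Arzelà–Ascoli theorem and approximation, it suffices to prove (17) with a fixed smooth, compactly supported function $\varphi$ in place of $U_{t+1}$.

Let $\mathbb Q=\mathbb P(\cdot|\lambda_u=1)$ and $\Lambda(b)=\sum_j\pi_j\exp\sum_{r<j}b(r)$. On the σ-field of $\mathcal H_{t+1}$ and the increments used in $\tilde b_{t+1}$, we have $d\mathbb P/d\mathbb Q=\Lambda(\tilde b_{t+1})$. On the σ-field of $\mathcal H_t$, $y_{t+1}$ and the increments used in $\tilde b'_{t+1}$, the density is $\Lambda(\tilde b'_{t+1})$. Testing against bounded $\mathcal H_t$-measurable variables reduces the claim to the same statement under $\mathbb Q$ for $\varphi\Lambda$. By Fourier inversion, it then suffices to treat $e^{z\cdot b}$ for each fixed purely imaginary vector $z$.

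Under $\mathbb Q$, the scores at $u$ are independent, have densities $f_1$, and are independent of $\mathcal G_N$. The law of $\mathcal G_N$ is unchanged. Since $\sum_v\mathbb E_1\xi_{rv}^4\le K\delta$, both $\max_v|\xi_{rv}|$ and $\sum_v\xi_{rv}^2p_t(r,v)^2-\Gamma_t(r)$ tend to zero in probability. For each complex $\zeta$, Taylor expansion gives

$$\prod_v\big(1+\zeta\xi_{rv}p_t(r,v)\big)=\exp\Big(\zeta\sum_v\xi_{rv}p_t(r,v)-\tfrac12\zeta^2\Gamma_t(r)+o_{\mathbb Q}(1)\Big).\tag{18}$$

The exponent is tight. Lemma C.2 and (18) with $\zeta=1$ therefore give

$$b_t^*(r)=y_r+\sum_v\xi_{rv}p_t(r,v)-\tfrac12\Gamma_t(r)+o_{\mathbb Q}(1).$$

By Lemma D.1, the increment added to this coordinate has size $\bar\gamma(r,t)-\Gamma_t(r)+o_{\mathbb Q}(1)$. An increment of size $g$ has transform $e^{g(z_r^2-z_r)/2}$ under $\mathbb Q$. Put $\Pi_t=\prod_{r\le t}\prod_v(1+z_r\xi_{rv}p_t(r,v))$. Using (18) again, we obtain for every $t\le N$

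$$\mathbb E_{\mathbb Q}[e^{z\cdot\tilde b_t}|\mathcal H_t]=\Pi_t\exp\sum_{r\le t}\Big(z_ry_r+\tfrac12(z_r^2-z_r)\bar\gamma(r,t)\Big)+o(1).\tag{19}$$

The error tends to zero in $L^1(\mathbb Q)$, because $\Pi_t$ is bounded in $L^2(\mathbb Q)$ and the exponential has modulus at most one.

We next show that $\mathbb E_{\mathbb Q}[\Pi_{t+1}|\mathcal H_t]=\Pi_t+o(1)$ in $L^2(\mathbb Q)$. The factors with $r=t+1$ integrate to one. To the others, apply Lemma C.2 with $X=p_{t+1}$ and $\mathcal G=\mathcal G_t$. Its hypothesis holds for the following reason. The conditional covariance matrix of $p_{t+1}$ is below that of $w$ in the positive semidefinite order. Its weighted Frobenius norm is therefore no larger, and that of $w$ is small by the choice of $R$.

Now apply (19) at time $t+1$ to $\tilde b_{t+1}$, and at time $t$ to $\tilde b'_{t+1}$. Given $\mathcal H_t$, both conditional transforms equal

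$$\Pi_t\;\mathbb E_1[e^{z_{t+1}y}]\;\exp\Big(\sum_{r\le t}z_ry_r+\tfrac12\sum_{r\le t+1}(z_r^2-z_r)\bar\gamma(r,t+1)\Big)+o(1).$$

This proves (17).

*Step 3: verification.* Put $Y_t=\mathbb E[U_t(\tilde b_t)|\mathcal H_t]$ for $t<N$, and $Y_t=U(x(b_t^*))$ for $t\ge N$. Then $Y_0=J^*(\gamma)$ and $Y_t\le A\,\mathbb P(\lambda_u>t|\mathcal H_t)$. By Lemma B.1(b) and the concavity of $U$, we have $\mathbb E[U_N(\tilde b_N)|\mathcal H_N]\le Y_N$. So (16) and (17) give $\mathbb E\epsilon_t\le C\sqrt\eta+o(1)$ in (13) for $t<N$.

For $t\ge N$, all $w_{t+1}(v)$ with $v\ne u$ are $\mathcal G_0$-measurable. Hence $b_{t+1}^*$ is obtained from $b_t^*$ by appending

$$y_{t+1}+\sum_v w_{t+1}(v)\log(1+\xi_{t+1,v}).$$

By (14), the sum has mean absolute value at most $C\bar\rho^{\,t/2}$. Lemma B.1(a) then gives $\mathbb E\epsilon_t\le C\bar\rho^{\,t/2}$. Altogether,

$$J(\nu)\ge J^*(\gamma)-CN\sqrt{C_k\bar\rho^{\,N}}-C\bar\rho^{\,N/2}-o(1).$$

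Choose $N$ large and then $\delta_0$ small, and apply (11) and (12). ∎

**Proof of Proposition 4.1.** Use Step 3 with $N=0$ and $R=\emptyset$, so that all other failure times are revealed. Only the estimate for $t\ge N$ is needed, and it does not require $\delta\to0$. It gives $J(\nu)\ge J^*(0)-C$ for all $A$. Apply (11) and (12). ∎

### E. The upper bound

**Lemma E.1.** *Fix $k$ and $N$, and let $B\to\infty$ with $B\delta\to0$. The law of $(\lambda_u\wedge(N+1),\hat b_1,\dots,\hat b_N)$ is within $o(1)$ of the corresponding law in the reduced problem with profile $\gamma_u^{-,k}$.*

*Proof.* Let $\mathcal O_I$ be generated by all colors, together with the failure times and mutual link scores, including self loops, of the sensors whose colors are outside $I$. By induction on (6), $b^{j,I}_{t,v}$ depends only on $\mathcal O_I$, the self loop of $v$, and the links from $v$ to those sensors.

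Consider the conditional law of $(\lambda_v\wedge(N+1),(b^{j,I}_{t,v})_{t\le N})$ given $\mathcal O_I$. Take its distance from the reduced law with profile $\gamma_v^{-,j}$, average given the colors, and maximize over $I$. Call the result $d_j(v)$. Clearly $d_0(v)=0$. We show by induction that $\sup_v\mathbb Ed_j(v)\to0$.

Consider sensor $u$ and a set $I$ in round $j+1$. The incoming messages $m_t(r,v)$ are $\mathcal O_I$-measurable. Given $\mathcal O_I$ and $\lambda_u$, Lemma C.1 applies with $a=w_r(u)w_r(v)$. The sums in (6) are thus within $o(1)$ of a Gaussian law. This law is independent across $r$, and its means and covariances are

$$w_r(u)\sum_v s_{uv}w_r(v)m_t(r,v)-\tfrac12\sum_v s_{uv}m_t(r,v)^2,\qquad \sum_v s_{uv}m_t(r,v)m_{t'}(r,v).$$

Here $v$ ranges over sensors with colors outside $I$. It suffices to show that the three sums are close to $\gamma_u^{-,j+1}(r,t)$, $\gamma_u^{-,j+1}(r,t)$ and $\gamma_u^{-,j+1}(r,t\wedge t')$.

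In the reduced problem of sensor $v$, the martingale property gives

$$\mathbb E[w_r\psi_r(b_t)]=\mathbb E\psi_r(b_t)^2,\qquad \mathbb E[\psi_r(b_t)\psi_r(b_{t'})]=\mathbb E\psi_r(b_{t\wedge t'})^2.$$

These are the terms of (4). There are three sources of error.

1. *Fluctuation.* The terms with color $c$ are independent given $\mathcal O_{I\cup\{c\}}$. Summing their standard deviations over the colors gives at most $(B\sum_v s_{uv}^2)^{1/2}\le\sqrt{BK\delta}$.
2. *Bias.* The conditional means differ from the reduced values by $O(\sum_v s_{uv}d_j(v)+1/B)$ on average.
3. *Omitted colors.* These carry weight at most $(k+1)\kappa$, where $\kappa=\max_c\sum_{c(v)=c}s_{uv}$. We have $\mathbb E\kappa^2\le K^2/B+K\delta$.

All three bounds are uniform in $I$ and tend to zero in mean. Gaussian laws depend uniformly continuously on bounded means and covariances, which completes the induction. ∎

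**Proof of the upper bound in Theorem 4.2.** Let $\gamma=\gamma_u^{-,k}$. First run steps (c) and (d) of Table I in the reduced problem, with $b_t$ in place of $\hat b_t$. Put

$$\Delta_t=Ax(b_t)-U_t(b_t),\qquad \Delta_t'=1+\mathbb E[U_{t+1}(b_{t+1})|b_t]-U_t(b_t).$$

Both are nonnegative and at least one is zero. Also $1+\mathbb E[U_{t+1}(b_{t+1})|b_t]\le1+\bar\rho Ax(b_t)$. Hence $\Delta_t'\le1$, and $\Delta'_t>0$ implies $x(b_t)\le1/(\rho A)$.

By telescoping (2), $J(\nu)-J^*(\gamma)$ is the expected sum of three kinds of terms. These are $\Delta_t$ upon stopping at $t<N$, $\Delta_t'$ upon continuing at $t<N$, and the excess cost over $U_N(b_N)$ upon reaching $N$. If $A\le M$, the first two kinds contribute at most $1/M$. If $A>M$, they contribute at most $\sum_{t<N}\mathbb P(x(b_t)\le1/(\rho M))$.

The cost of Shiryaev's rule started from $\tilde x$ is affine in the true probability $x$. It is at least $U(x)$, with equality at $\tilde x$. It therefore equals $U(\tilde x)+(x-\tilde x)U'(\tilde x)$ for a supergradient $U'$. By Lemmas B.1(a), B.1(b) and A.1(c), the excess cost at time $N$ is at most

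$$\frac1\rho\Big(\log^+\frac1{Mx(b_N)}+e^{1/M}-1\Big)+CN\sqrt{C_k\bar\rho^{\,N}}+C\bar\rho^{\,N/2}.$$

For fixed $N$, the variables $\log x(b_t)$, $t\le N$, are uniformly bounded in $L^2$. Given $\varepsilon'>0$, we can thus choose $N$ and then $M$ so that $J(\nu)\le J^*(\gamma)+\varepsilon'$ for all $A$.

We now transfer this bound to the network. Given $(\lambda\wedge(N+1),b_1,\dots,b_N)$, the expected cost of the rule is the same function in both models. After subtracting the constant $U(1)$, this function is bounded and Lipschitz, with constants independent of $A$. To see this, note two facts.

- Early stopping occurs only if $A\le M$. In that case $U(1)\le M$, and the stopping probabilities are Lipschitz by Lemma B.1(c).
- The centered remaining cost at time $N$ is $U(\tilde x)-U(1)+(w_N-\tilde x)U'(\tilde x)$. It is bounded by Lemma B.1(a), since $\tilde x\ge1/(eM)$. Averaging over $\Theta$ makes it Lipschitz in $\log x(b_N)$.

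By Lemma E.1 we can choose $B$ and then $\delta_0$ so that, in the network,

$$J(\nu_u^A)\le J^*(\gamma)+2\varepsilon'\quad\text{for all }A.$$

Since $J^*(\gamma)\le\min_t(t+A\bar\rho^{\,t})=O(\log A)$, the false alarm probability of $\nu_u^A$ tends to zero as $A\to\infty$. So (12) applies to finite mixtures of these rules. It yields a mixture with $\mathrm{PFA}\le\alpha$ whose mean exceeds the reduced optimum $\tau(\alpha)$ by at most $3\varepsilon'$. By (11), its delay is at most $D_u(\gamma,\alpha)+6\varepsilon'$. ∎

**Proof of Theorem 4.4.** A larger profile gives more information, so

$$D_u(\gamma_u^{+,k},\alpha)\le D_u(\gamma_u^*,\alpha)\le D_u(\gamma_u^{-,k},\alpha).$$

By Theorem 4.3, Lemma B.1(d), (11) and (12), the outer terms differ by at most $C\big(2^{(2/e)^{k-1}}-1\big)^{1/2}$. Choose $k$ to make this at most $\varepsilon/3$. Apply Theorem 4.2 with $\varepsilon/3$, and note that $D_u^*(\alpha)\le D(\bar\nu_u)$. ∎

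### F. Proof of Theorem 5.1

We first show that, locally uniformly in $\ell$,

$$U(xe^\ell)-U(x)\to\frac{\ell}{q+d}\qquad\text{as }x\to0,\ Ax\to\infty.\tag{20}$$

By Lemma B.1(a), the left side has subsequential limits $F(\ell)$, which are Lipschitz. Continuing is optimal whenever $Axe^\ell>1/\rho$. So (2) and dominated convergence give $F(\ell)=1+\mathbb E_1F(\ell+y-d)$.

The Choquet–Deny theorem [5] states that a bounded continuous solution of $g(\ell)=\mathbb Eg(\ell+X)$, with $X$ non-arithmetic, is constant. Applied to $F(\cdot+a)-F(\cdot)$ for each $a$, it shows that $F$ is linear. Since $\mathbb E_1y=-q$, the slope is $1/(q+d)$. This proves (20).

For fixed $N$, the cost of forbidding alarms before time $N$ tends to zero as $A\to\infty$, by the bound on $\Delta_t'$ in Appendix E. Together with Lemma B.1(b), this gives

$$J^*(\gamma)=N+\mathbb EU(x(b_N))+\text{error},$$

where the error vanishes as $A\to\infty$ and then $N\to\infty$. The same holds for $\gamma=0$, whose state is $y^N=(y_1,\dots,y_N)$. In particular, both optimal costs tend to infinity with $A$.

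Put $G^N=(G_r(\gamma(r,N)))_{r\le N}$. We have $x(y^N)\to0$ in probability. By (8), $|\log(x(y^N)/x(b_N))|\le\|G^N\|_1$, which is bounded in $L^2$ uniformly in $N$. Hence (20) and Lemma B.1(a) give

$$\lim_{A\to\infty}[J^*(0)-J^*(\gamma)]=\frac1{q+d}\lim_{N\to\infty}\mathbb E\log\frac{x(y^N)}{x(b_N)}.$$

By Bayes' formula, the last ratio equals $p(G^N|y^N)/p(G^N|\lambda>N)$. Inserting the density $p(G^N|\lambda)$ shows that its expected logarithm is

$$\tfrac12\sum_{r\le N}\mathbb P(\lambda\le r)\,\gamma(r,N)-I(\lambda;G^N\mid y^N).$$

The mutual information is a difference of two conditional entropies of $\lambda$. Both converge as $N\to\infty$, because $\lambda$ has finite entropy and the observed σ-fields increase. The limit is $I(\lambda;G\mid y)$.

Finally, both optimal costs are unbounded in $A$, so only arbitrarily large $A$ matter in (12) as $\alpha\to0$. The two values of $\tau(\alpha)$ therefore have the same limiting difference. Equation (11) completes the proof. ∎
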